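# A Short Proof of the Convergence Rate of Penalized Sieve Minimum Distance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pouzo (2012, Theorem 4.1) bound the Banach norm error of penalized sieve minimum distance (PSMD) estimators by an approximation error plus a sieve modulus of continuity. This paper proves that theorem, in all three of its cases, by reducing it to the scalar inequality $R_n^2\le O_p(1)R_n$. The proof uses only the original assumptions on local curvature, the sample criterion, the penalty and the localization of the estimator, and it invokes no auxiliary lemma. It also shows that, for penalties with bounded subgradients, a hypothesis on the estimator's own error can be replaced by a deterministic one. We add short proofs of the supporting results: consistency (taking localization as given when the sieve alone regularizes), Hilbert norm rates under a link condition on differences of functions, and bounds on the series least squares criterion for i.i.d. data under bracketing conditions.

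KEYWORDS: Conditional moment restriction, ill-posed inverse problem, penalized sieve minimum distance, modulus of continuity, convergence rate.

JEL Classification: C13, C14.

## 1 Introduction

Consider a vector of unknown functions $h_0$ identified by the conditional moment restriction

$$E[\rho(Z,h_0)\mid X]=0. \tag{1}$$

The arguments of $h_0$ may be endogenous, and the known residual $\rho$ need be neither linear nor continuous in $h$. Leading cases are nonparametric instrumental variables regression (NPIV), where $\rho=Y_1-h(Y_2)$, and its quantile version, where $\rho=1\{Y_1\le h(Y_2)\}-\gamma$.

Sieve minimum distance estimation of (1) goes back to Newey and Powell (2003) and Ai and Chen (2003) (AC). Blundell, Chen and Kristensen (2007) (BCK) obtained its rate in the NPIV model. Chen and Pouzo (2012) (henceforth CP) added a penalty and treated the general model. Their central result is Theorem 4.1, a rate in an arbitrary Banach norm, from which their explicit rates are deduced.

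CP reach that theorem through their Lemma B.1. The lemma gives three rates in a weak norm, obtained by bounding the probability that the criterion is small outside a ball whose radius depends on the estimator. The weak rates are then transferred to the strong norm. The transfer needs a scaling property of the modulus of continuity, which CP leave implicit.

Our proof keeps CP's two ingredients, the minimizing property of the estimator and the modulus, but applies the modulus first. We shrink the estimator toward the sieve approximation of $h_0$ by a factor $R_n\ge1$ that brings it into a deterministic weak ball. The strong error and the saving in penalty are then at most linear in $R_n$, while the loss of fit is quadratic. Hence $R_n$ is bounded in probability, which is the theorem. No preliminary weak rate, tail bound over a random region, or compactness argument is needed.

The supporting results can also be shortened. CP's three consistency theorems follow from one inequality and one subsequence argument, in place of their Lemmas A.1–A.3. One split of a sum replaces their Lemmas B.2 and B.3. Writing the series criterion as a quadratic form in sample moments gives their Lemma C.2 without their Lemmas C.1 and SM.2.

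The devices used here are known.

- The weak norm is due to AC. The sieve modulus is due to CP, who build on BCK.
- The shrinkage inequality is a standard property of moduli of continuity on star-shaped sets; see Hofmann, Mathé and Schieck (2008) and Boţ, Hofmann and Mathé (2013).
- Rescaling an estimator by its own error is familiar from van de Geer (2007). There the loss is convex, whereas here only the local parameter set is.
- Absorbing a difference of penalties into the fit term, and our subsequence argument, are standard in Tikhonov regularization; see Engl, Hanke and Neubauer (1996) and Werner and Hofmann (2019).
- The moment form of the series criterion is the usual link with GMM; see AC and Chernozhukov, Newey and Santos (2015).

Among later papers, Chen and Pouzo (2015) build their inference theory on CP's rates. Dikkala, Lewis, Mackey and Syrgkanis (2020) give an alternative derivation of sieve rates for the linear model. Chen, Liao and Wang (2023) obtain a bound of CP's form for dependent data and nonlinear sieves, with a lower semicompact penalty whose tuning parameter enters the argument of the modulus.

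Section 2 defines the estimator and Section 3 treats consistency. Section 4 states the main theorem and can be read directly after Section 2. Section 5 gives Hilbert norm rates, and Section 6 concludes. Appendix A concerns the series least squares (LS) estimator, and Appendix B contains all proofs.

**Notation.** For nonnegative random variables, $A_n\lesssim B_n$ means $\lim_{K\to\infty}\limsup_n\Pr(A_n>KB_n)=0$, that is, $A_n=O_p(B_n)$. The relation holds *on* events $E_n$ if the same is true of $\Pr(\{A_n>KB_n\}\cap E_n)$. Such relations may be chained, added, and multiplied through by a nonnegative random variable. Probabilities and expectations are outer where measurability fails. We write $x_+=\max\{x,0\}$, and "wpa1" means with probability tending to one. The dual of a Banach space $\mathbf H$ is $\mathbf H^*$, with pairing $\langle\cdot,\cdot\rangle$. Results of CP are numbered as in Cowles Foundation Discussion Paper 1650RR.

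## 2 Penalized Sieve Minimum Distance Estimation

The parameter space $\mathcal H\ni h_0$ lies in a Banach space $(\mathbf H,\|\cdot\|_s)$. The sieve $\mathcal H_n\subseteq\mathcal H$ may have finite or infinite dimension. We write $u_n\in\mathcal H_n$ for the nonrandom approximation of $h_0$ that CP denote by $\Pi_nh_0$.

Let $m(X,h)=E[\rho(Z,h)\mid X]$, and let $W(X)$ be a positive definite weight. Given estimators $\widehat m$ and $\widehat W\ge0$, put

$$Q(h)=E[m(X,h)'W(X)m(X,h)],\qquad L_n(h)=\frac1n\sum_{i=1}^n\widehat m(X_i,h)'\widehat W(X_i)\widehat m(X_i,h).$$

Let $P:\mathcal H\to[0,\infty)$ be a penalty with sample version $\widehat P_n\ge0$, and let $\lambda_n\ge0$. A PSMD estimator is any $\widehat h_n\in\mathcal H_n$ such that

$$L_n(\widehat h_n)+\lambda_n\widehat P_n(\widehat h_n)\le\inf_{h\in\mathcal H_n}\{L_n(h)+\lambda_n\widehat P_n(h)\}+O_p(\eta_n). \tag{2}$$

**Assumption 2.1 (fit of the sieve approximation).** *For a positive sequence $\eta_{0,n}\to0$ and $a_n\equiv Q(u_n)+\eta_{0,n}$, we have $L_n(u_n)=O_p(a_n)$ and $\eta_n=O(\eta_{0,n})$.*

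This is CP's Assumption 3.3(i) together with their condition on the optimization error. Taking $h=u_n$ in (2) gives the basic inequality

$$L_n(\widehat h_n)+\lambda_n\widehat P_n(\widehat h_n)\le\lambda_n\widehat P_n(u_n)+O_p(a_n). \tag{3}$$

We make no other use of (2).

## 3 Consistency

Let $\mathcal H_n^M=\{h\in\mathcal H_n:\lambda_nP(h)\le\lambda_nM\}$. Call $\widehat h_n$ *localized* if for each $\varepsilon>0$ there is a finite $M$ with $\limsup_n\Pr(\widehat h_n\notin\mathcal H_n^M)\le\varepsilon$. In that case fix one such $M$ for each $\varepsilon$, and call these numbers the *localization levels*. They are CP's $M_0(\varepsilon)$. Put

$$e_n=2\sup_{h\in\mathcal H_n}|\widehat P_n(h)-P(h)|+|P(u_n)-P(h_0)|.$$

**Assumption 3.1 (identification, sieves).** *The only zero of $Q$ in $\mathcal H$ is $h_0$, and $Q(u_n)\to0$.*

**Assumption 3.2 (penalty).** *Either $\lambda_n\equiv0$, or $0<\lambda_n\to0$ and $e_n=O_p(1)$.*

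**Assumption 3.3 (sample criterion).** *There is a sequence $\bar\delta_n\to0$ such that, for each localization level $M$ and some $c>0$, $L_n(h)\ge cQ(h)-O_p(\bar\delta_n^2)$ uniformly on $\mathcal H_n^M$.*

**Assumption 3.4 (convex penalty).** *(i) There are $t_0\in\mathbf H^*$ and a nondecreasing function $g\ge0$, positive on $(0,\infty)$, such that*
$$P(h)-P(h_0)-\langle t_0,h-h_0\rangle\ge g(\|h-h_0\|_s)\quad\text{for all }h\in\textstyle\bigcup_n\mathcal H_n.$$
*(ii) $\mathbf H$ is reflexive, and $\mathcal H$ is closed, bounded and convex.*

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1–3.3 hold, together with one of the following conditions.*

*(1) $\widehat h_n$ is localized, and for each localization level $M$ and each $\varepsilon>0$,*
$$a_n+\lambda_n+\bar\delta_n^2=o\big(\inf\{Q(h):h\in\mathcal H_n^M,\ \|h-h_0\|_s\ge\varepsilon\}\big).$$

*(2) $a_n=O(\lambda_n)$, the sets $\{h\in\mathcal H:P(h)\le M\}$ are compact, and $Q$ is lower semicontinuous.*

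*(3) $a_n=o(\lambda_n)$, $e_n=o_p(1)$, Assumption 3.4 holds, and $Q$ is weakly sequentially lower semicontinuous.*

*Then $\|\widehat h_n-h_0\|_s=o_p(1)$. Moreover, $P(\widehat h_n)=O_p(1)$ under (2), and $P(\widehat h_n)=P(h_0)+o_p(1)$ under (3).*

The three cases correspond to CP's Theorems 3.1, 3.2 and 3.3. Localization is proved in cases (2) and (3), but it is a hypothesis in case (1). CP build it into their choice of $M_0$, and for $\lambda_n>0$ it is the same as their assertion that $P(\widehat h_n)=O_p(1)$. It is automatic when $\lambda_n=0$ or $a_n=O(\lambda_n)$. We do not claim it for smaller positive $\lambda_n$.

## 4 Convergence Rates in a Banach Norm

Following CP, fix positive constants $\epsilon,M_0,M_1$ and set

$$\mathcal H_{os}=\{h\in\mathcal H:\|h-h_0\|_s\le\epsilon,\ \|h\|_s\le M_1,\ \lambda_nP(h)\le\lambda_nM_0\},\qquad\mathcal H_{osn}=\mathcal H_{os}\cap\mathcal H_n.$$

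Let $E_n$ be the event $\{\widehat h_n\in\mathcal H_{osn}\}$. The weak norm is the seminorm defined by the pathwise derivative of $m$ at $h_0$:

$$\|v\|^2=E\Big[\Big(\frac{dm(X,h_0)}{dh}[v]\Big)'W(X)\Big(\frac{dm(X,h_0)}{dh}[v]\Big)\Big].$$

The proof works for any seminorm. The sieve modulus of continuity is

$$\omega_n(r)=\sup\{\|h-u_n\|_s:h\in\mathcal H_{osn},\ \|h-u_n\|\le r\}.$$

**Assumption 4.1 (local curvature).** *(i) $\mathcal H_{osn}$ is convex and contains $u_n$, and $\|\cdot\|$ is well defined on the span of $\mathcal H_{osn}-h_0$. (ii) For constants $c_1,c_2>0$, we have $\|h-h_0\|^2\le c_1Q(h)$ on $\mathcal H_{osn}$, and $c_2Q(u_n)\le\|u_n-h_0\|^2$.*

**Assumption 4.2 (local sampling errors).** *There are a constant $c>0$, a positive sequence $\delta_n$ with $\eta_{0,n}=O(\delta_n^2)$, and a bounded sequence $\delta_{P,n}\ge0$ such that, uniformly on $\mathcal H_{osn}$,*
$$L_n(h)\ge cQ(h)-O_p(\delta_n^2)\qquad\text{and}\qquad|\widehat P_n(h)-P(h)|=O_p(\delta_{P,n}).$$

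Both assumptions are among the hypotheses of CP's Theorem 4.1, where $\delta_n$ is written $\delta_{m,n}$. We say that the penalty has *bounded subgradients* if there is a bounded sequence $t_n\in\mathbf H^*$ with

$$\lambda_n\{P(h)-P(u_n)-\langle t_n,h-u_n\rangle\}\ge0\quad\text{for all }h\in\mathcal H_{osn}. \tag{4}$$

**Theorem 4.1.** *Let Assumptions 2.1, 4.1 and 4.2 hold, and put $r_n=\max\{\delta_n,\|u_n-h_0\|\}$. Suppose that either*

*(A) $\lambda_n=O(r_n^2)$; or*

*(B) the penalty has bounded subgradients, and*
$$\lambda_n\delta_{P,n}+\lambda_n\min\{\|\widehat h_n-u_n\|_s,\ \omega_n(r_n)\}=O_p(r_n^2).$$

*Then, on $E_n$,*

$$\|\widehat h_n-h_0\|_s=O_p\big(\|u_n-h_0\|_s+\omega_n(r_n)\big). \tag{5}$$

*In particular, (5) holds without restriction to $E_n$ if $\widehat h_n\in\mathcal H_{osn}$ wpa1.*

**Remark 4.1.** *This contains CP's Theorem 4.1 in full.*

*(1) Each of their conditions (1) and (2) includes $\lambda_n\le\delta_n^2$, and so implies (A).*

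*(2) Their condition (3) consists of (4) with a fixed $t_n=t_0$ and the bound $\lambda_n\delta_{P,n}+\lambda_n\|\widehat h_n-u_n\|_s=O_p(\delta_n^2)$. It therefore implies (B).*

*(3) CP choose $\mathcal H_{os}$ to contain the estimator with high probability, and their proof takes $\widehat h_n\in\mathcal H_{osn}$ wpa1. If the constants are instead chosen for a given tolerance $\Pr(E_n^c)<\varepsilon$, the statement on $E_n$ gives the bound up to that tolerance.*

Condition (B) can also be checked through $\omega_n(r_n)$, without knowing anything about the estimator's error. Section 5 uses this option.

**NPIV example.** With $W=1$ we have $\|v\|^2=E[(E[v(Y_2)\mid X])^2]$ and $Q(h)=\|h-h_0\|^2$. Thus Assumption 4.1(ii) holds with $c_1=c_2=1$. If $\|\cdot\|_s$ is the $L^2$ norm and $P(h)=\|h\|_s^2$, then (4) holds with $t_n=2u_n$.

## 5 Convergence Rates in a Hilbert Norm

Now let $\mathbf H$ be a Hilbert space with a Riesz basis $\{q_j\}$, so that $h=\sum_j\beta_j(h)q_j$ and $\|h\|_s^2\asymp\sum_j\beta_j(h)^2$. For some $k(n)\le\infty$, let $\mathcal H_n$ lie in the closed span of $\{q_j:j\le k(n)\}$, and let $u_n=\sum_{j\le k(n)}\beta_j(h_0)q_j$.

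Fix $\alpha>0$, a positive increasing sequence $\nu_j$, and a positive nonincreasing sequence $\varphi_j$. In CP's notation, $\varphi_j=\varphi(\nu_j^{-2})$. Choose a finite cutoff $\ell=\ell(n)\le k(n)$, and write $T_\ell(h)^2=\sum_{j>\ell}\beta_j(h)^2$.

**Assumption 5.1 (approximation error).** *$T_\ell(h)=O(\nu_\ell^{-\alpha})$ uniformly over $h\in\mathcal H_{osn}\cup\{h_0\}$.*

**Assumption 5.2 (link condition).** *For constants $c,C>0$: (i) $\|v\|^2\ge c\sum_j\varphi_j\beta_j(v)^2$ for all $v\in\mathcal H_{osn}-u_n$; (ii) $\|u_n-h_0\|^2\le C\sum_j\varphi_j\beta_j(u_n-h_0)^2$.*

When $\ell=k(n)$, $T_\ell$ vanishes on the sieve and Assumption 5.1 is CP's Assumption 5.1. For any $\ell$ it follows from their Assumption 5.3 and $h_0\in\mathcal H_{os}$. CP write the lower link inequality for elements of the local parameter set. A bound on the modulus requires it for differences, so we state it in that form.

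**Corollary 5.1.** *Let Assumptions 2.1, 4.1, 4.2, 5.1 and 5.2 hold, and put*
$$s_n=\nu_\ell^{-\alpha}+\delta_n/\sqrt{\varphi_\ell}.$$
*Suppose that either $\lambda_n=O(\delta_n^2)$, or the penalty has bounded subgradients and $\lambda_n(\delta_{P,n}+s_n)=O(\delta_n^2)$. Then $\|\widehat h_n-h_0\|_s=O_p(s_n)$ on $E_n$.*

*If also $\nu_j\asymp j^{1/d}$ and $\delta_n^2=O(\ell/n)$, the following rates hold.*

*(1) Mildly ill-posed case: if $\varphi_j=\nu_j^{-2\varsigma}$ with $\varsigma\ge0$, and $\ell\asymp n^{d/(2(\alpha+\varsigma)+d)}$, then $s_n=O(n^{-\alpha/(2(\alpha+\varsigma)+d)})$.*

*(2) Severely ill-posed case: if $\varphi_j=\exp(-\nu_j^{\varsigma})$ with $\varsigma>0$, and $\ell\asymp(\log n)^{d/\varsigma}$ satisfies $\nu_\ell^\varsigma\le\kappa\log n$ for some $\kappa<1$, then $s_n=O((\log n)^{-\alpha/\varsigma})$.*

Chen and Reiss (2011) show that these two rates are minimax for the NPIV model. The choice $\ell=k(n)$ gives the bound in CP's Corollary 5.1. In their notation, the choices $\ell=k^*$ and $\ell=J_n^*$, with $\delta_n=\delta^*_{m,n}$, give the bounds $O_p(\nu_\ell^{-\alpha})$ in their Corollaries 5.2 and 5.3.

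**Remark 5.1.** *Suppose that $\widehat P_n=P$ has bounded subgradients and that the two terms of $s_n$ are of the same order. The corollary then allows $\lambda_n\asymp\delta_n\sqrt{\varphi_\ell}$, the largest choice in CP's Corollary 5.2 for such penalties. For this $\lambda_n$, CP's condition (3) requires $\|\widehat h_n-u_n\|_s=O_p(s_n)$, which is the rate to be proved. Condition (B) removes that requirement.*

## 6 Conclusion

Under CP's assumptions, their rate theorem follows from the basic inequality (3) and one rescaling inside a convex set. The cases of the theorem differ only in how the saving in penalty is bounded, and in each case the bound is at most linear in the rescaling factor.

## A Lemma for the Series LS Estimator

The results above take bounds on $L_n$ as hypotheses, as CP's theorems do. Here we verify these bounds when $\widehat m(\cdot,h)$ is the LS fit of $\rho(Z_i,h)$ on $p(X_i)=(p_1(X_i),\dots,p_J(X_i))'$, with $J=J_n$. The proof of Theorem 4.1 does not use this appendix.

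**Assumption A.1.** *(i) The data are i.i.d. (ii) The smallest eigenvalue of $G=E[p(X)p(X)']$ is bounded away from zero, $\max_jE[p_j(X)^2]$ is bounded, and $\xi_n^2\log(2J)=o(n)$, where $\xi_n=\sup_x|p(x)|$. (iii) The eigenvalues of $W(x)$ lie in a fixed compact subset of $(0,\infty)$, and $\sup_x|\widehat W(x)-W(x)|=o_p(1)$.*

The growth condition in (ii) covers both alternatives in CP's Assumption C.1(iv), since $\xi_n^2=O(J)$ for their splines. Let $S_n\subseteq\mathcal H$ be nonrandom, and let $N_{[]}$ denote the $L^2$ bracketing number.

**Assumption A.2.** *(i) $\sup_{h\in S_n}|\rho(Z,h)|\le\bar\rho_n(Z)$, with $E[\bar\rho_n(Z)^2\mid X]$ bounded by a constant. (ii) For $h\in S_n$, each component of $m(\cdot,h)$ is within $L^2$ distance $b_n$ of the span of $p_1,\dots,p_J$. (iii) For each $j\le J$ and each component $\rho_l$ of $\rho$,*
$$\int_0^1\sqrt{1+\log N_{[]}\big(w,\{p_j\rho_l(\cdot,h):h\in S_n\}\big)}\,dw\le\sqrt{C_n}.$$

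**Lemma A.1.** *Under Assumptions A.1 and A.2 there are constants $c,c'>0$ such that, wpa1 and uniformly on $S_n$,*
$$cQ(h)-O_p(JC_n/n+b_n^2)\le L_n(h)\le c'Q(h)+O_p(JC_n/n).$$

The three parts of CP's Lemma C.2 are the cases $S_n=\{u_n\}$ (where $C_n=1$), $S_n=\mathcal H_n^M$ and $S_n=\mathcal H_{osn}$.

## B Proofs

### Consistency

**Proof of Theorem 3.1.** Both terms on the left of (3) are nonnegative, and we discard each in turn. For $\lambda_n>0$, discarding the first gives

$$P(\widehat h_n)\le P(h_0)+e_n+O_p(a_n/\lambda_n). \tag{6}$$

The right side is $O_p(1)$ in case (2) and $P(h_0)+o_p(1)$ in case (3). So $\widehat h_n$ is localized in every case. Discarding the second term gives $L_n(\widehat h_n)\lesssim a_n+\lambda_n$, because $\widehat P_n(u_n)\le P(h_0)+e_n$. By localization and Assumption 3.3,

$$Q(\widehat h_n)\lesssim a_n+\lambda_n+\bar\delta_n^2\to0. \tag{7}$$

In case (1), (7) gives $\Pr(\widehat h_n\in\mathcal H_n^M,\ \|\widehat h_n-h_0\|_s\ge\varepsilon)\to0$ for each localization level $M$, which proves consistency.

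For the other cases, take any nonrandom sequence $h_j\in\bigcup_n\mathcal H_n$ with $Q(h_j)\to0$. Suppose that $P(h_j)$ is bounded in case (2), and that $\limsup_jP(h_j)\le P(h_0)$ in case (3). Every subsequence has a further subsequence converging to a point of $\mathcal H$, in norm in case (2) and weakly in case (3). The latter holds because closed bounded convex subsets of reflexive spaces are weakly sequentially compact. By lower semicontinuity the limit is a zero of $Q$, hence equals $h_0$. Thus $h_j\to h_0$ in norm in case (2), and weakly in case (3). In case (3), Assumption 3.4(i) now gives $g(\|h_j-h_0\|_s)\to0$, so the convergence is again in norm.

Consequently, for any $\varepsilon>0$ and $M<\infty$ there is a $t>0$ such that every $h\in\bigcup_n\mathcal H_n$ with

$$Q(h)\le t\quad\text{and}\quad P(h)\le\begin{cases}M&\text{in case (2)},\\ P(h_0)+t&\text{in case (3)}\end{cases}$$

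satisfies $\|h-h_0\|_s<\varepsilon$. Otherwise $t=1/j$ would produce a sequence contradicting the previous paragraph. With (6) and (7), this proves consistency.

Finally, in case (3), $P(\widehat h_n)-P(h_0)\ge\langle t_0,\widehat h_n-h_0\rangle=o_p(1)$, and (6) is the matching upper bound. *Q.E.D.*

### Convergence Rates

**Proof of Theorem 4.1.** Work on $E_n$, and put

$$v_n=\widehat h_n-u_n,\qquad R_n=1+\|v_n\|/r_n\ge1.$$

The point $u_n+v_n/R_n$ lies in $\mathcal H_{osn}$ by convexity, and $\|v_n/R_n\|\le r_n$. By the definition of the modulus,

$$\|v_n\|_s\le R_n\,\omega_n(r_n). \tag{8}$$

By the triangle inequality, it therefore suffices to show that $R_n\lesssim1$.

We have $r_nR_n\le2r_n+\|\widehat h_n-h_0\|$. Also $a_n=O(r_n^2)$, by Assumptions 4.1(ii) and 4.2. Applying Assumption 4.1(ii), Assumption 4.2 and (3), in that order, gives

$$r_n^2R_n^2\ \lesssim\ r_n^2+Q(\widehat h_n)\ \lesssim\ r_n^2+L_n(\widehat h_n)\ \lesssim\ r_n^2+\lambda_n\big[\widehat P_n(u_n)-\widehat P_n(\widehat h_n)\big]_+.$$

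Under (A), the last term is at most $\lambda_n\widehat P_n(u_n)\lesssim\lambda_n(M_0+\delta_{P,n})\lesssim r_n^2$. Under (B), by Assumption 4.2, (4) and then (8), it is

$$\lesssim\ \lambda_n\delta_{P,n}+\lambda_n\|v_n\|_s\ \le\ R_n\big(\lambda_n\delta_{P,n}+\lambda_n\min\{\|v_n\|_s,\omega_n(r_n)\}\big)\ \lesssim\ r_n^2R_n.$$

In both cases $R_n^2\lesssim R_n$, so $R_n\lesssim1$. *Q.E.D.*

**Proof of Corollary 5.1.** The coefficients of $h_0-u_n$ are those of $h_0$ for $j>k(n)$ and zero otherwise. Since $k(n)\ge\ell$, Assumptions 5.1 and 5.2(ii) give

$$\|u_n-h_0\|_s\lesssim\nu_\ell^{-\alpha},\qquad\|u_n-h_0\|\lesssim\sqrt{\varphi_\ell}\,\nu_\ell^{-\alpha}.$$

Hence $r_n\lesssim\sqrt{\varphi_\ell}\,s_n$. Uniformly over $v=h-u_n$ with $h\in\mathcal H_{osn}$ and $\|v\|\le r_n$, Assumptions 5.2(i) and 5.1 give

$$\|v\|_s^2\ \lesssim\ \sum_{j\le\ell}\beta_j(v)^2+T_\ell(v)^2\ \le\ \frac{r_n^2}{c\,\varphi_\ell}+\big(T_\ell(h)+T_\ell(u_n)\big)^2\ \lesssim\ s_n^2.$$

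So $\omega_n(r_n)=O(s_n)$. As $\delta_n\le r_n$, the two conditions on $\lambda_n$ imply (A) and (B) respectively, and Theorem 4.1 gives the rate $s_n$.

In case (1), $s_n^2\lesssim\ell^{-2\alpha/d}+\ell^{1+2\varsigma/d}/n$. In case (2), $s_n^2\lesssim\ell^{-2\alpha/d}+\ell\,n^{\kappa-1}$. Substituting the stated $\ell$ completes the proof. *Q.E.D.*

### Series LS Estimation

We use two standard inequalities.

(I) Tropp (2012, Theorem 1.1). Let $A_i$ be independent positive semidefinite $J\times J$ matrices with eigenvalues at most $B$, and let $\sum_iEA_i=I$. Then $\sum_iA_i$ has an eigenvalue outside $[1/2,3/2]$ with probability at most $2Je^{-1/(10B)}$.

(II) Van der Vaart and Wellner (1996, Theorems 2.14.2 and 2.14.5), also used by CP. For i.i.d. $V_i$, a class $\mathcal F$ of measurable functions with measurable envelope $F$, and a universal constant $C$,
$$E\sup_{f\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^n\{f(V_i)-Ef(V_i)\}\Big|^2\le C\Big(\int_0^{\|F\|_{L^2}}\sqrt{1+\log N_{[]}(w,\mathcal F)}\,dw\Big)^2.$$

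**Proof of Lemma A.1.** By Assumption A.1(iii), replacing both weights by the identity changes $Q$ and $L_n$ by bounded factors, wpa1 and for all $h$ at once. Both criteria are then sums over the components of $\rho$, so we may take $\rho$ scalar. Put $\tilde p=G^{-1/2}p$ and

$$\widehat G=\frac1n\sum_i\tilde p(X_i)\tilde p(X_i)',\qquad\widehat\mu(h)=\frac1n\sum_i\tilde p(X_i)\rho(Z_i,h),\qquad\mu(h)=E\widehat\mu(h).$$

By (I) with $B=O(\xi_n^2/n)$, the eigenvalues of $\widehat G$ lie in $[1/2,3/2]$ wpa1. On that event the LS formula gives $L_n(h)=\widehat\mu(h)'\widehat G^{-1}\widehat\mu(h)$, so

$$\tfrac23|\widehat\mu(h)|^2\le L_n(h)\le2|\widehat\mu(h)|^2.$$

The vector $\mu(h)=E[\tilde p(X)m(X,h)]$ lists the coefficients of $m(\cdot,h)$ in an orthonormal basis of the span of the $p_j$. By Pythagoras' theorem, $Q(h)-b_n^2\le|\mu(h)|^2\le Q(h)$ on $S_n$. With $D_n=\sup_{h\in S_n}|\widehat\mu(h)-\mu(h)|^2$, it follows that

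$$\tfrac13\{Q(h)-b_n^2\}-\tfrac23D_n\le L_n(h)\le4Q(h)+4D_n\quad\text{for all }h\in S_n.$$

It remains to bound $D_n$. Apply (II) to each of the $J$ classes $\{p_j\rho(\cdot,h):h\in S_n\}$. Their envelopes $|p_j|\bar\rho_n$ have uniformly bounded $L^2$ norms, and the integrand is nonincreasing, so each bound is at most a constant times $C_n$. Summing over $j$ and using the boundedness of $G^{-1}$ gives $ED_n=O(JC_n/n)$. Markov's inequality completes the proof. *Q.E.D.*
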